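# Learning the sufficient statistic of an exponential tilt from unlabeled domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential tilt model reweights a labeled source domain to match an unlabeled target, even under concept drift, provided that its sufficient statistic $T$ is known. We ask whether $T$ can be learned together with the weights. Suppose that $m$ unlabeled targets are generic class-specific tilts of one source by a common unknown statistic of dimension $p$, whose law puts no mass on hyperplanes. We prove that $m=p+1$ targets identify $p$, the statistic and all the labeled target distributions, up to affine changes of $T$ and the label switching already present when $T$ is known. If any two classes overlap, $p$ targets never suffice. The threshold does not depend on the number of classes, and no anchor sets, instruments or smoothness are required. A fit of dimension $p+s<m$ recovers the unordered class probabilities at almost every input in all but $2s$ targets, and the constant $2$ is sharp. We also show that the weights can be estimated at the rate of ordinary classification and density ratio estimation. The proofs rest on the Ax–Schanuel theorem.

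## 1 Introduction

A classifier trained at one hospital may be deployed at many others, none of which provides labels. If the hospitals differ through a few factors, such as patient age or scanner settings, reweighting the training data may reproduce each of them. The difficulty is that these factors are rarely recorded, and they may affect each diagnosis differently.

Maity et al. (2023) model such shifts by class-specific exponential tilts along a statistic $T(x)$. Their method, ExTRA, fits the tilts by matching the distribution of the target inputs. For situations without prior knowledge of $T$, one of their suggestions is to represent it by a neural network and train it with the tilt parameters. However, their theory holds $T$ fixed, as does all the later work on this model that we know of.

We determine when learning $T$ is justified. With one target it is not: a flexible $T$ explains any input distribution as a pure covariate shift. The situation changes when several targets share the same $T$. Our contributions are as follows.

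- In Sections 3 and 4.1 we show that exactly $p+1$ generic unlabeled targets are needed to identify a model with an unknown $p$-dimensional statistic.
- In Section 4.2 we find the exact cost of fitting too large a statistic. While its dimension stays below the number of targets, each spare coordinate can corrupt two targets and no more.
- In Section 4.3 we prove that identification is stable, and we give a consistent estimator that does not need to know $p$. Section 5 applies the results to normal mixtures.

## 2 Related work

**Exponential tilt models** with a known statistic have been identified through anchor sets (Maity et al., 2023). For two classes they have also been identified through a restriction on the source log-odds (Maity, 2025) and through an instrumental variable (Cheng et al., 2025). Choi (2026) uses ExTRA for conformal prediction and studies identification with frozen features. These results compare finite-dimensional parameters. Here the truth must be distinguished from every measurable alternative to $T$.

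**Factorizable joint shift** has weights of the form $g(x)b(y)$ with both factors unknown. Tasche (2022) shows that it is not identified without information on the target labels. Our elementary lower bound, Proposition 3.1, applies his construction to each target.

**Identifiable representation learning** uses several environments to recover the statistic of an exponential family (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). In our notation this is the case of one class. The log density ratios are then affine in $T$, and $p$ targets suffice by linear algebra. Sun et al. (2020) allow labels but observe them in the training environments. Kivva et al. (2022) allow hidden mixture components, with Gaussian latent variables and a piecewise affine decoder. In our setting the hidden labels make the log ratios nonlinear in $T$, and the source is nonparametric. We find that hiding the labels costs exactly one more domain.

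**Generic identifiability** is often proved by algebraic geometry (Allman et al., 2009). Our equations are transcendental, so we use the theorem of Ax (1971). Minimizing a predimension, as in Lemma A.3, is a device of Hrushovski that is standard for exponential fields (Zilber, 2005; Kirby, 2010). Splitting an identity into minimal vanishing subsums is standard for unit equations (Brownawell and Masser, 1986).

## 3 The exponential tilt model with an unknown statistic

**Notation.** The input space $\mathcal X$ is any measurable space. The source $P$ is a distribution on $\mathcal X\times[K]$ under which each class has positive probability, and $\eta_k(x)=P\{Y=k\mid X=x\}$. "Almost every $x$" refers to $P_X$. Classes $k$ and $l$ *overlap* if $P_X\{\eta_k\eta_l>0\}>0$. An input is *mixed* if at least two of the $\eta_k(x)$ are positive.

**The model.** The targets $Q_1,\dots,Q_m$ satisfy
$$
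\frac{dQ_j}{dP}(x,k)=\omega_j(x,k)=\exp\big(\theta_{jk}^\top T(x)+\alpha_{jk}\big),
$$
where $T:\mathcal X\to\mathbb R^p$ is measurable and $p\ge1$. We write $\xi_{jk}=(\alpha_{jk},\theta_{jk})$ and collect these in $\xi$. Put
$$
q_{jk}(x)=\eta_k(x)\,\omega_j(x,k),\qquad R_j(\xi,\eta,t)=\sum_{k}\eta_k\exp(\theta_{jk}^\top t+\alpha_{jk}).
$$
The input density ratios $r_j=dQ_{j,X}/dP_X$ are then
$$
r_j(x)=\sum_k q_{jk}(x)=R_j(\xi,\eta(x),T(x)),
$$
and $Q_j\{Y=k\mid X=x\}=q_{jk}(x)/r_j(x)$. Labeled source data and unlabeled target data determine $P$ and $r=(r_1,\dots,r_m)$. The unknowns are $p$, $T$ and $\xi$.

**Fitting the model.** A *candidate* of dimension $p'$ is any measurable $T':\mathcal X\to\mathbb R^{p'}$ together with any parameters $\xi'$. It defines $\omega'$, $q'$ and $r'$ as above. A candidate is a *fit* if $r'=r$ almost everywhere.

The population ExTRA objective, summed over the targets, is
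$$
\sum_j\big(\mathbb E_{Q_{j,X}}\log r'_j-\log\mathbb E_P\,\omega'_j\big)=\sum_j\mathrm{KL}(Q_{j,X}\|P_X)-\sum_j\mathrm{KL}(Q_{j,X}\|Q'_{j,X}),
$$
where $Q'_j\propto\omega'_jP$. If the first sum on the right is finite and a fit of the given dimension exists, the normalized global maximizers over $(T',\xi')$ are exactly the fits. With too few targets, these maximizers are uninformative about concept drift.

**Proposition 3.1.** *Let $p'\ge m$. There is a fit of dimension $p'$ with $\omega'_j(x,k)=r_j(x)$, that is, with no concept drift. If every $\eta_k$ is positive almost everywhere, there are also fits of dimension $p'$ that give the targets any prescribed positive class proportions.*

**Unavoidable ambiguities.** An invertible affine change of $T$ can be absorbed into $\xi$. Labels can also switch. Call a permutation $\sigma$ of $[K]$ *admissible* if for each $k$ there are $\beta$ and $c$ with
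$$
\eta_{\sigma(k)}=\eta_k\exp(\beta^\top T+c)\quad\text{almost everywhere}.
$$
Relabeling a target by an admissible permutation gives another fit with the same $T$. The identity is the only admissible permutation unless one source class is itself a tilt of another. In particular, a class with an anchor set of positive probability (a set on which $\eta_k=1$) is never switched.

## 4 Theoretical properties of learned tilts

We make two assumptions throughout. Both concern the true model only, and neither restricts the candidates.

**Assumption 1 (general position).** The law of $T(X)$ under $P$ gives zero mass to every affine hyperplane.

This holds if $T(X)$ has a density. It also holds for statistics such as $(x,x^2,\dots,x^p)$ of a continuous scalar input.

**Assumption 2 (generic slopes).** The $mKp$ entries of the $\theta_{jk}$ are algebraically independent over the countable field $\mathbb F\subset\mathbb R$ constructed in Appendix A.3.

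The field $\mathbb F$ depends only on $P$ and $T$, and there are countably many polynomials over it. So for every source and statistic, *Assumption 2 holds for Lebesgue-almost all slopes*, whatever the intercepts. Some such condition is needed, since $m$ copies of one target say no more than that target alone.

### 4.1 Identifiability of the statistic and the weights

**Theorem 4.1.** *Let $m\ge p+1$. There is no fit of dimension less than $p$. Every fit $(T',\xi')$ of dimension $p$ has the following properties.*

1. *There are admissible permutations $\sigma_1,\dots,\sigma_m$ such that $q'_{jk}=q_{j\sigma_j(k)}$ almost everywhere, for all $j$ and $k$.*
2. *For each class $k$, $T'=B_kT+v_k$ almost everywhere on $\{\eta_k>0\}$, with $B_k$ invertible. Overlapping classes have the same $(B_k,v_k)$.*

If no source class is a tilt of another, the theorem gives $Q'_j=Q_j$ for every $j$.

The target of practical interest need not itself be generic. If it is fitted jointly with $p+1$ generic auxiliary targets, part 2 forces its fitted weights to be tilts by the true $T$. Any identification result for known $T$ then applies to it.

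To see where the threshold comes from, note that at each input a fit must solve $m$ equations in the $p$ unknowns $T'(x)$. For $m>p$ this should require a coincidence. The work is to rule out coincidences arranged through the choice of $\xi'$, which may depend on the truth. We show that solutions lie on analytic branches, even though $T$, $T'$ and $\eta$ are only measurable. On each branch, Ax's theorem turns the count of equations into a valid inequality between transcendence degrees.

### 4.2 Fitting too large a statistic

Say that a fit *spoils* target $j$ at $x$ if $(q'_{jk}(x))_k$ is not a rearrangement of $(q_{jk}(x))_k$.

One spare coordinate can spoil one target, by storing $\log r_j$. It can also spoil two. If it stores $u=\log(r_1/r_2)$, then
$$
\omega'_1=\omega_2\,e^{u},\qquad\omega'_2=\omega_1\,e^{-u}\tag{1}
$$
match both input distributions while exchanging the class probabilities of the two targets. No construction spoils more.

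**Theorem 4.2.**

1. *Let $p\le p'<m$. At almost every $x$, a fit of dimension $p'$ spoils at most $2(p'-p)$ targets.*
2. *For each such $p'$, some fit spoils exactly $\min\{m,2(p'-p)\}$ targets at almost every mixed input.*
3. *If $p'\ge m$, some fit spoils all $m$ targets at almost every mixed input.*

Part 3 with $p'=p$ shows that the condition $m\ge p+1$ in Theorem 4.1 is necessary whenever two classes overlap.

Rearrangements cannot be excluded from part 1. For two classes with positive probabilities, a spare coordinate can store $\log(\eta_2/\eta_1)$ and switch the labels of every target. One should therefore use the smallest dimension that fits.

### 4.3 Consistency in estimation of the weights

Call a candidate *$M$-bounded* if $\sup_x\|T'(x)\|\le M$ and $\|\xi'\|\le M$. Its residual is $\rho(x)=\|r'(x)-r(x)\|$.

**Theorem 4.3.** *Let $m\ge p+1$ and let the true model be $M$-bounded.*

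1. *There is a measurable function $C$, finite almost everywhere, with the following property. For every $M$-bounded candidate of dimension $p$ there are admissible permutations $\sigma_j$ such that, for almost every $x$,*
$$
\sum_{j,k}\big|q'_{jk}(x)-q_{j\sigma_j(k)}(x)\big|\le C(x)\big\{\rho(x)+\mathbb E_P\,\rho(X)\big\}.\tag{2}
$$
2. *If $m\ge2p+K$, then $C$ can be taken constant for all $\xi$ outside a Lebesgue null set. This set is invariant under adding a constant to the intercepts of a target, so normalization does not affect it.*

To estimate the weights, start from a probabilistic source classifier $\hat\eta$ and density ratio estimates $\hat r$ with
$$
\int\big(\|\hat\eta-\eta\|+\|\hat r-r\|\big)\,dP_X=O_P(\epsilon_n),\qquad\epsilon_n\to0.
$$
Take $n$ further independent source inputs $X_i$, and put $a_n=\epsilon_n+n^{-1/2}$. For $\xi'$ of dimension $p'$, define
$$
\hat D(\xi')=\frac1n\sum_{i=1}^n\ \min_{t\in\mathbb R^{p'},\,\|t\|\le M}\big\|R(\xi',\hat\eta(X_i),t)-\hat r(X_i)\big\|.
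$$
Let $\hat p$ be the least $p'<m$ with $\min_{\|\xi'\|\le M}\hat D(\xi')\le\sqrt{a_n}$, or $m-1$ if there is none. Let $\hat\xi$ be a minimizer in that dimension, and let $\hat T(x)$ be a measurable choice of the inner minimizer at $x$. These define weights $\hat\omega_j$.

**Corollary 4.4.** *Under the conditions of Theorem 4.3, $\hat p=p$ with probability tending to one. For the candidate $(\hat T,\hat\xi)$, the left side of (2) is $O_P(a_n)$ at an independent source input, and its $P_X$-integral tends to zero in probability. Under the conditions of part 2, the integral is $O_P(a_n)$.*

**Target performance evaluation and fine-tuning.** When only the identity is admissible, this integral equals $\sum_j\|\hat\omega_j-\omega_j\|_{1,P}$. For a loss $g$ with $|g|\le B$,
$$
\big|\mathbb E_P[\hat\omega_j\,g]-\mathbb E_{Q_j}[g]\big|\le B\,\|\hat\omega_j-\omega_j\|_{1,P}.
$$
The fine-tuning bound of Maity et al. (2023) depends on the estimated weights through the same norm. Both uses of the weights therefore carry over to a learned statistic.

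## 5 Normal mixture case study

Let a latent vector $V\in\mathbb R^p$ in class $k$ have law $N(\mu_{0k},\Sigma_k)$ in the source and $N(\mu_{jk},\Sigma_k)$ in target $j$. We observe $X=f(V)$, where $f$ is an unknown measurable map with a measurable left inverse $T$. This is our model with $\theta_{jk}=\Sigma_k^{-1}(\mu_{jk}-\mu_{0k})$.

With $p$ targets, a learned $p$-dimensional statistic is compatible with all positive class proportions. With $p+1$ targets and almost any target means, every $p$-dimensional fit recovers $V$ up to one affine map. If the $\Sigma_k$ are distinct, it also recovers every labeled target, because tilting a normal law preserves its covariance. If the $\Sigma_k$ are all equal, exactly the label switching described by Maity et al. (2023) remains. The fit makes no use of normality.

In the synthetic experiment of that paper, two classes in the plane differ in their second coordinate, and only the first coordinates of their means shift. Thus $p=1$, and only the identity is admissible. Two generic shifts of this kind identify both labeled targets with a learned scalar statistic, whereas one leaves even the class proportions undetermined.

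## 6 Conclusion

The statistic of an exponential tilt model can be learned without target labels once the number of generic targets exceeds its dimension. A covariate shift with an $m$-dimensional statistic always explains the same data, so the evidence for concept drift is that it explains them in fewer dimensions.

The results have limitations. Assumption 1 excludes discrete statistics such as group indicators. The constants in Theorem 4.3 are not explicit, and we do not know whether $2p+K$ can be lowered in its second part. Finally, the estimator solves a nonconvex problem, and we make no claim about its computational cost.

## A Proofs

### A.1 Proof of Proposition 3.1

For $a_1,\dots,a_m\in\mathbb R^K$, set
$$
T'_j=\log r_j-\log\sum_k\eta_ke^{a_{jk}}\qquad(j\le m),
$$
and let any other coordinates be zero. Let $\theta'_{jk}$ be the $j$th unit vector and $\alpha'_{jk}=a_{jk}$. Then $r'=r$, and $a_j=0$ gives the first claim.

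For a positive probability vector $\pi$, consider
$$
\psi(a)=\mathbb E_{Q_{j,X}}\log\sum_k\eta_ke^{a_k}-\pi^\top a.
$$
This function is finite, convex, differentiable, and invariant under adding a constant to all $a_k$. If all $\eta_k>0$, dominated convergence gives $\psi(\lambda a)/\lambda\to\max_ka_k-\pi^\top a>0$ as $\lambda\to\infty$, for every nonconstant $a$. So $\psi$ has a minimizer $a_j$. The equation $\nabla\psi(a_j)=0$ says that $Q'_j$ has class proportions $\pi$. ∎

### A.2 Reduction to analytic functions

A *patch* is the image of an open Euclidean ball, or of a point, under a real-analytic embedding. Every analytic submanifold is a countable union of patches. A subset of a patch is *thin* if it is covered by countably many lower-dimensional patches inside that patch. The zero set of a nonzero analytic function is thin, because each zero is a regular zero of the function or of one of its higher partial derivatives.

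Put $Z(x)=(T(x),\eta(x))$. "Mass" refers to the law of $Z(X)$. For nonempty $J\subset[K]$, let $\mathcal S_J$ be the product of $\mathbb R^p$ with the open face of the simplex on which $\eta_k>0$ exactly for $k\in J$.

**Lemma A.1.** *There are countably many patches $\mathcal C$, each inside some $\mathcal S_J$, and disjoint Borel sets $E_{\mathcal C}\subset\mathcal C$ of positive mass and total mass one, such that every thin subset of $\mathcal C$ meets $E_{\mathcal C}$ in a null set.*

*Proof.* Work in one $\mathcal S_J$. For $d=0,1,\dots,\dim\mathcal S_J$ in turn, choose a countable family of $d$-dimensional patches covering as much of the remaining mass as possible, and remove its union. The supremum is attained by taking the union of a maximizing sequence of families. After step $d$, the remainder gives no mass to any $d$-dimensional patch. After the last step, no mass remains. Divide the set newly removed at each step among the patches of that step, and discard null parts. ∎

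We fix these patches and regard the coordinates $t_i$ and $\eta_k$ as analytic functions on them. By the lemma:

> (Z) An analytic function on $\mathcal C$ that vanishes on a subset of $E_{\mathcal C}$ of positive mass vanishes identically.

A *ball* $U$ will mean one of the fixed patches, or the image in it of a sub-ball with rational center and radius. There are countably many balls. On each, $1,t_1,\dots,t_p$ are linearly independent: a relation would extend to the whole patch and contradict Assumption 1. In particular, every fixed patch has positive dimension.

Given $\xi'$ of dimension $p'$, a *local solution* is an analytic map $\phi:U\to\mathbb R^{p'}$ on a ball with $R(\xi',\eta,\phi)=R(\xi,\eta,t)$.

**Lemma A.2.** *Fix $\xi'$. For almost every $x$, each solution $t'$ of*
$$
R(\xi',\eta(x),t')=r(x)\tag{3}
$$
*equals $\phi(Z(x))$ for a local solution $\phi$ whose ball contains $Z(x)$.*

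*Proof.* Fix $\mathcal C$, and let $H=R(\xi',\eta,t')-R(\xi,\eta,t)$ on $\mathcal C\times\mathbb R^{p'}$. We claim that for every patch $\mathcal D\subset\mathcal C\times\mathbb R^{p'}$, the zeros of $H$ in $\mathcal D$ that lie on the graph of no local solution project into a thin subset of $\mathcal C$. The lemma then follows from Lemma A.1.

We use induction on $\dim\mathcal D$. Points are thin in $\mathcal C$, which settles dimension zero. If $H\not\equiv0$ on $\mathcal D$, its zeros are thin in $\mathcal D$, and the induction hypothesis applies.

Suppose $H\equiv0$ on $\mathcal D$. The set where the projection $\mathcal D\to\mathcal C$ has less than its maximal rank is thin in $\mathcal D$, so the induction hypothesis handles it. On the rest, apply the analytic constant rank theorem. If the rank is below $\dim\mathcal C$, the image is thin. Otherwise an analytic section passes through every point, and it restricts to a local solution. ∎

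### A.3 The transcendence inequality and the field $\mathbb F$

Fix a ball $U\subset\mathcal S_J$. Let $\mathcal O$ be the ring of real-analytic functions on $U$, and let $L$ be its fraction field. We use the following case of Ax (1971, Theorem 3).

> If $y_1,\dots,y_n\in\mathcal O$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n$ over $\mathbb R$.

Consider $\mathbb Q$-subspaces $\mathbb R\subset\Lambda\subset\mathcal O$ with $\Lambda/\mathbb R$ finite-dimensional. Let $F_\Lambda\subset L$ be the field generated by $t$, $\eta$, and all $\lambda$ and $e^\lambda$ with $\lambda\in\Lambda$.

**Lemma A.3.** *One can choose $\Lambda$ so that, with $F=F_\Lambda$ and with bars denoting classes in $\mathcal O/\Lambda$,*
$$
\operatorname{trdeg}_F F(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge\dim_{\mathbb Q}\langle\bar y_1,\dots,\bar y_n\rangle\tag{4}
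$$
*for all $y_1,\dots,y_n\in\mathcal O$.*

*Proof.* The integer $\delta(\Lambda)=\operatorname{trdeg}_{\mathbb R}F_\Lambda-\dim_{\mathbb Q}(\Lambda/\mathbb R)$ is nonnegative by Ax's theorem. Choose $\Lambda$ to minimize it, and let $\Lambda'=\Lambda+\sum_i\mathbb Qy_i$. The field $F_{\Lambda'}$ is algebraic over $F(y,e^y)$, so $\delta(\Lambda')\ge\delta(\Lambda)$ is exactly (4). ∎

Make this choice on every ball. On each, extend $t_1,\dots,t_p$ to a real basis of the real span of $t$ and $\Lambda$ in $\mathcal O/\mathbb R$. Let $\mathbb F$ be the field generated, over all balls, by:

- the coordinates in this basis of the elements of $\Lambda/\mathbb R$;
- the entries of $(\beta,c)$, whenever $\log(\eta_l/\eta_k)=\beta^\top t+c$ on the ball, with $k,l\in J$.

This field is countable, and its construction involves neither $\xi$ nor any candidate.

On $U$, put $z_{jk}=\theta_{jk}^\top t+\alpha_{jk}\in F$ and $q_{jk}=\eta_ke^{z_{jk}}$. Let $\Gamma$ be the $\mathbb Q$-span of the $\bar z_{jk}$ with $j\in[m]$ and $k\in J$. Every function whose class lies in $\Gamma$ belongs to $F$.

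**Lemma A.4.**

1. *The $\bar z_{jk}$ with $k\in J$ are $\mathbb Q$-linearly independent, and the corresponding $q_{jk}$ are algebraically independent over $F$.*
2. *Let $\bar y_1,\dots,\bar y_g\in\Gamma$ be $\mathbb Q$-linearly independent. Then either $1,y_1,\dots,y_g$ are $\mathbb R$-linearly independent, or their real span contains $t_1,\dots,t_p$.*

*Proof.* If a nontrivial rational combination of the $z_{jk}$ lay in $\Lambda$, the same combination of the $\theta_{jk}$ would lie in $\mathbb F^p$, contrary to Assumption 2. Algebraic independence follows from (4), since $z_{jk}\in F$ and $\eta_k\in F\setminus\{0\}$.

For part 2, write $y_i=\gamma_i^\top t+\lambda_i$, where $\lambda_i\in\Lambda$ and the $\gamma_i$ are combinations of the $\theta_{jk}$ with linearly independent rational coefficient vectors. In the chosen basis, the $y_i$ have coordinate matrix $[G\mid H]$. Here $G$ is $g\times p$ with entries algebraically independent over $\mathbb F$, and $H$ has entries in $\mathbb F$. Invertible row operations over $\mathbb F$ preserve both properties. So we may assume that $h$ rows of $H$ are zero and the others are independent. The corresponding $h$ rows of $G$ have rank $\min(h,p)$. If $h\le p$, all rows of $[G\mid H]$ are independent. Otherwise these $h$ rows span $\mathbb R^p\times\{0\}$. ∎

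### A.4 Structure of local solutions

Let $p'<m$, and let $\phi$ be a local solution on $U$. Put $z'_{jk}=\theta_{jk}'^{\top}\phi+\alpha'_{jk}$ and $q'_{jk}=\eta_ke^{z'_{jk}}$. Let $\Gamma'$ be the $\mathbb Q$-span of the $\bar z'_{jk}$ with $k\in J$. The equations are
$$
\sum_{k\in J}q_{jk}-\sum_{k\in J}q'_{jk}=0,\qquad j\in[m].\tag{5}
$$

**Lemma A.5.** *We have $t=A\phi+b$ for a real matrix $A$ of rank $p$. Hence $p'\ge p$ and $\operatorname{trdeg}_FF(\phi)\le p'-p$.*

*Proof.* Choose rational combinations $y_1,\dots,y_g$ of the $z'_{jk}$ whose classes form a basis of $\Gamma\cap\Gamma'$. They lie in $F$ and are affine functions of $\phi$.

Suppose that $1,y_1,\dots,y_g$ are $\mathbb R$-linearly independent. We bound the transcendence degree of $F(\phi,e^{z'},e^z)$ over $F$ in three steps.

- Adjoining $\phi$ adds at most $p'-g$, since $g$ affine functions of $\phi$ with independent linear parts already lie in $F$.
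- Adjoining the $e^{z'_{jk}}$ adds at most $\dim\Gamma'$, since $e^\lambda\in F$ for $\lambda\in\Lambda$.
- Adjoining the $e^{z_{jk}}$ adds at most $m|J|-m$, since (5) can be solved for one of them in each target.

By (4), the total is at least $\dim(\Gamma+\Gamma')=m|J|+\dim\Gamma'-g$. This gives $m\le p'$, a contradiction.

Lemma A.4(2) now shows that each $t_i$ is affine in $\phi$. The matrix has rank $p$ because $1,t_1,\dots,t_p$ are independent. ∎

**Lemma A.6.** *For all but at most $2(p'-p)$ indices $j$, the functions $(q'_{jk})_{k\in J}$ are a rearrangement of $(q_{jk})_{k\in J}$.*

*Proof.* **Step 1: counting relations.** Let $d:L\to\Omega_{L/F}$ be the universal $F$-derivation. In characteristic zero, the $L$-span of $df_1,\dots,df_n$ has dimension $\operatorname{trdeg}_FF(f_1,\dots,f_n)$. The map $y\mapsto e^{-y}\,d(e^y)$ is additive and vanishes on $\Lambda$. It therefore induces an $L$-linear map
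$$
\ell:L\otimes_{\mathbb Q}(\Gamma+\Gamma')\to\Omega_{L/F}.
$$
For a subspace $W\subset\Gamma+\Gamma'$, let $\nu(W)$ be the dimension of the kernel of $\ell$ on $L\otimes W$. If $\bar y_1,\dots,\bar y_n$ is a basis of $W$, then (4) gives
$$
\nu(W)=n-\operatorname{trdeg}_FF(e^y)\le\operatorname{trdeg}_FF(y).
$$
All the $y_i$ lie in $F(\phi)$. The basis can be chosen to contain a basis of $W\cap\Gamma$, whose representatives lie in $F$. Hence
$$
\nu(W)\le p'-p,\qquad\nu(W)\le\dim W-\dim(W\cap\Gamma).\tag{6}
$$

**Step 2: one block for each bad target.** Call $j$ *bad* if the conclusion fails for it. Partition the terms of its equation (5) into minimal vanishing subsums, which we call blocks. By positivity, each block contains both primed and unprimed terms. Since $j$ is bad, not all blocks are pairs. The two kinds of terms are equally numerous overall. So some block has $b_j\ge2$ unprimed terms and at most $b_j$ primed terms.

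Write this block as $\sum_if_i=0$, where $f_i=\pm\eta_{k_i}e^{y_i}$ and each $y_i$ is one of the $z_{jk}$ or $z'_{jk}$. Let $W_j$ be spanned by the differences $\bar y_i-\bar y_1$. Then $\dim W_j\le2b_j-1$. We claim that for any subspace $W\subset\Gamma+\Gamma'$,
$$
W_j\not\subset W\quad\Longrightarrow\quad\nu(W+W_j)\ge\nu(W)+1.\tag{7}
$$

Suppose not. Then the kernel of $\ell$ on $L\otimes W_j$ lies in $L\otimes W$. Choose a $\mathbb Q$-linear functional $\chi:\Gamma+\Gamma'\to\mathbb Q$ that vanishes on $W$ but not on $W_j$. Given any relation $\sum_ic_if_i=0$ with rational $c_i$, the element
$$
\sum_ic_if_i\otimes\bar y_i=\sum_ic_if_i\otimes(\bar y_i-\bar y_1)
$$
lies in $L\otimes W_j$, and $\ell$ maps it to $d(\sum_ic_if_i)=0$. It thus lies in $L\otimes W$. Applying $\chi$ gives a new rational relation, $\sum_ic_i\chi(\bar y_i)f_i=0$.

Iterating from $c_i=1$ gives $\sum_i\chi(\bar y_i)^nf_i=0$ for every $n\ge0$. By Vandermonde's determinant, the sum of the $f_i$ over each level set of $i\mapsto\chi(\bar y_i)$ vanishes. There are at least two level sets, which contradicts the minimality of the block. This proves (7).

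**Step 3: summation.** Number the bad targets $1,\dots,N$ so that $b_1\le\dots\le b_N$. Put $V_0=0$ and $V_h=W_1+\dots+W_h$. Let $\varepsilon_h=1$ if $V_h\ne V_{h-1}$, and $\varepsilon_h=0$ otherwise. Then
$$
\nu(V_h)\ge\sum_{j\le h}\varepsilon_j,\qquad\dim V_h\le\sum_{j\le h}\varepsilon_j(2b_j-1),\qquad\dim(V_h\cap\Gamma)\ge\sum_{j\le h}(b_j-1).
$$
The first inequality follows from (7). The third follows from Lemma A.4(1), applied to the differences of the unprimed exponents in each block. Substituting all three in the second inequality of (6) gives
$$
\sum_{j\le h}(2\varepsilon_j-1)(b_j-1)\ge0\qquad\text{for all }h\le N.
$$
The weights $1/(b_j-1)$ are positive and nonincreasing, so summation by parts gives $\sum_{j\le N}(2\varepsilon_j-1)\ge0$. Therefore
$$
N\le2\sum_{j\le N}\varepsilon_j\le2\nu(V_N)\le2(p'-p).\qquad∎
$$

### A.5 Proof of Theorem 4.1

If $p'<p$, there are no local solutions, by Lemma A.5. By Lemma A.2, equation (3) then has no solution for almost every $x$.

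Now let $p'=p$. We assume only that (3) is solvable for almost every $x$. By Lemmas A.5 and A.6, every local solution has the form $\phi=Bt+v$ with $B$ invertible, and it comes with permutations $\sigma_j$ of $J$ such that $q'_{jk}=q_{j\sigma_j(k)}$. We must show that these data agree between local solutions.

Fix $k\in J$. The function $\log(\eta_{\sigma_j(k)}/\eta_k)=z'_{jk}-z_{j\sigma_j(k)}$ is affine in $t$. Write it as $\beta_j^\top t+c_j$. Its coefficients lie in $\mathbb F$, and
$$
B^\top\theta'_{jk}=\theta_{j\sigma_j(k)}+\beta_j=:a_j,\qquad\theta_{jk}'^{\top}v+\alpha'_{jk}=\alpha_{j\sigma_j(k)}+c_j.\tag{8}
$$
By Assumption 2, any $p$ of the vectors $a_1,\dots,a_m$ are linearly independent.

Take a second local solution on any ball where $\eta_k>0$, and mark its data with tildes. Then $\tilde a_j=Ga_j$ for all $j$, where $G=\tilde B^\top B^{-\top}$. Fix $j$, and let $\mathbb F_j$ be generated over $\mathbb F$ by the slopes of the other targets. There are at least $p$ other targets, so their equations show that $G$ has entries in $\mathbb F_j$. The slopes of target $j$ are algebraically independent over $\mathbb F_j$. Hence
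$$
\theta_{j\tilde\sigma_j(k)}+\tilde\beta_j=G(\theta_{j\sigma_j(k)}+\beta_j)
$$
forces $\tilde\sigma_j(k)=\sigma_j(k)$, $G=I$ and $\tilde\beta_j=\beta_j$. This holds for every $j$.

Next put $w=B^{-1}(v-\tilde v)$. By (8), $a_j^\top w=c_j-\tilde c_j\in\mathbb F$ for all $j$. The equations with $j\ne1$ give $w\in\mathbb F_1^p$, and the equation with $j=1$ then forces $w=0$. So $\tilde v=v$ and $\tilde c_j=c_j$.

Thus $B$, $v$, $\sigma_j(k)$, $\beta_j$ and $c_j$ are the same for all local solutions on which $\eta_k>0$. Call the first two $B_k$ and $v_k$. Every fixed patch carries a local solution, and every class occurs in some patch, so each $\sigma_j$ is now defined on all of $[K]$. It permutes every set $J$ that occurs. It is therefore onto, hence a permutation, and $\eta_k$ and $\eta_{\sigma_j(k)}$ vanish on the same patches.

By Lemma A.2, $\sigma_j$ is admissible. Moreover, for almost every $x$ with $\eta_k(x)>0$, the *only* solution of (3) is $B_kT(x)+v_k$, and it gives $q'_{jl}(x)=q_{j\sigma_j(l)}(x)$ for all $j$ and $l$. Overlapping classes share a patch, so they share $(B_k,v_k)$. ∎

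### A.6 Proof of Theorem 4.2

Part 1 follows from Lemmas A.2 and A.6.

Suppose that construction (1) fails to spoil one of its two targets at $x$. Then $q_{2k}r_1=q_{1l}r_2$ at $x$ for some classes $k,l$ present there. Similarly, if the choice $\omega'_j=r_j$ fails to spoil target $j$ at $x$, then $\eta_kr_j=q_{jl}$ at $x$ for some such $k,l$. On a patch with $|J|\ge2$, each of these is a nontrivial polynomial equation over $F$ in the $q_{jk}$. By Lemma A.4(1) and (Z), it holds only on a null set. Part 3 now follows from Proposition 3.1.

For part 2, keep $T$ and spend the spare coordinates on construction (1), applied to disjoint pairs of targets. If one target and at least one coordinate are left over, use a coordinate to set $\omega'_j=r_j$. Leave all other targets unchanged. ∎

### A.7 Proof of Theorem 4.3

The connected components of the overlap graph divide $\mathcal X$, up to a null set, into regions that involve disjoint sets of classes. Appendices A.2–A.5 never use the normalization of the $Q_j$, so we can treat each region separately with its own patches. We therefore assume that the graph is connected.

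**Step 1: first-order rigidity.** The $j$th row of $\partial_tR$ at the truth is $\sum_kq_{jk}\theta_{jk}^\top$. On a patch, the minor formed by the first $p$ rows is
$$
\sum_{k_1,\dots,k_p\in J}q_{1k_1}\cdots q_{pk_p}\det(\theta_{1k_1},\dots,\theta_{pk_p}).
$$
It is nonzero by Lemma A.4(1). By (Z), $\partial_tR$ has rank $p$ at almost every $x$.

Now let $\dot\xi$ satisfy $\dot\xi_{j1}=0$ for $j\le p$, and put $\dot z_{jk}=\dot\theta_{jk}^\top t+\dot\alpha_{jk}$. Suppose that for almost every $x$ there is a vector $\dot t$ with
$$
\sum_kq_{jk}\,(\dot z_{jk}+\theta_{jk}^\top\dot t)=0,\qquad j\in[m].\tag{9}
$$
We claim that $\dot\xi=0$.

By (9) and (Z), all minors of order $p+1$ of the matrix with rows $\sum_kq_{jk}(\theta_{jk}^\top,\dot z_{jk})$ vanish on each patch. Expand them by multilinearity. The coefficients lie in $F$, so they all vanish by Lemma A.4(1). That is,
$$
\det\big[(\theta_{jk_j}^\top,\dot z_{jk_j})\big]_j=0
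$$
for any $p+1$ distinct targets $j$ and any classes $k_j\in J$. Any $p$ of these slopes are independent. So if $\dot\xi_{jk}=0$ for $p$ targets $j$ and one class $k\in J$, then $\dot z_{il}=0$, and hence $\dot\xi_{il}=0$, for every other target $i$ and every $l\in J$.

Applying this once gives $\dot\xi_{i1}=0$ for all $i$. Applying it again gives the same for each class that overlaps class 1. Connectedness proves the claim.

**Step 2: a local bound.** Fix $M'\ge M$. Appendix A.5 with $\xi'=\xi$ shows that, for almost every $x$, the only solution of $R(\xi,\eta(x),t)=r(x)$ is $t=T(x)$. Together with the rank condition and compactness, this shows that the measurable function
$$
c(x)=\sup_{\|t\|\le M',\ t\ne T(x)}\frac{\|t-T(x)\|}{\|R(\xi,\eta(x),t)-r(x)\|}
$$
is finite almost everywhere. Since $R$ is Lipschitz on bounded sets, every $M'$-bounded candidate satisfies
$$
\|T'(x)-T(x)\|\le c(x)\big\{\rho(x)+c_1\|\xi'-\xi\|\big\}\tag{10}
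$$
for a constant $c_1$.

We claim that there is an $h>0$ with the following property. Every $M'$-bounded candidate with $\xi'_{j1}=\xi_{j1}$ for $j\le p$ and $\|\xi'-\xi\|\le h$ satisfies
$$
h\,\|\xi'-\xi\|\le\mathbb E_P\,\rho.\tag{11}
$$
Otherwise there are such candidates $(T^n,\xi^n)$ with $0<h_n=\|\xi^n-\xi\|\to0$ and $\mathbb E_P\rho_n/h_n\to0$. Along a subsequence, $\rho_n/h_n\to0$ almost everywhere and $(\xi^n-\xi)/h_n$ converges to a unit vector $\dot\xi$. By (10), for almost every $x$ the sequence $(T^n(x)-T(x))/h_n$ has a limit point $\dot t$. Taylor's theorem gives (9), which contradicts Step 1.

For the candidates in the claim, (10) and (11) imply (2) with all $\sigma_j$ equal to the identity.

**Step 3: the global bound.** By compactness, it suffices to prove (2) for $\xi'$ in a neighborhood of each $\xi^0$ with $\|\xi^0\|\le M$. We can then take the maximum of finitely many functions $C$. Define the continuous function
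$$
D(\xi')=\mathbb E_P\min_{\|t\|\le M}\|R(\xi',\eta(X),t)-r(X)\|.\tag{12}
$$
If $D(\xi^0)>0$, then $\mathbb E_P\rho\ge D(\xi')$ is bounded below near $\xi^0$. The left side of (2) is uniformly bounded, so (2) holds there with a constant $C$.

If $D(\xi^0)=0$, then Appendix A.5 applies to $\xi^0$. By (8), an affine change of the statistic carries $\xi^0$ to parameters $\xi^\sigma$, where $(T,\xi^\sigma)$ is an admissible relabeling of the truth. The slopes of $\xi^\sigma$ are those of $\xi$, permuted and translated by vectors in $\mathbb F^p$. They satisfy Assumption 2, so Steps 1 and 2 apply to $(T,\xi^\sigma)$.

For $\xi'$ near $\xi^0$, the vectors $\theta'_{11},\dots,\theta'_{p1}$ are independent. There is therefore a unique affine change of $T'$ that carries $(\xi'_{j1})_{j\le p}$ to $(\xi^\sigma_{j1})_{j\le p}$. It depends continuously on $\xi'$ and leaves $q'$ unchanged. On a small neighborhood of $\xi^0$, the transformed candidates are $M'$-bounded for some $M'$. On a smaller one, their parameters are also within the corresponding $h$ of $\xi^\sigma$. Step 2 gives (2), which proves part 1.

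**Step 4: a constant $C$.** It suffices to bound $c(x)$ uniformly for each of the finitely many $\xi^\sigma$. We use the dimension count from Whitney's embedding theorem. For a unit vector $u$ and $s\in\mathbb R$, define
$$
G_j(\eta,t,u,s)=\int_0^1u^\top\nabla_t\log R_j(\xi,\eta,t+\tau su)\,d\tau.
$$
Adding a vector $v_j$ to all slopes of target $j$ adds $u^\top v_j$ to $G_j$. For $\eta$ in a fixed open face of the simplex, the set
$$
\{(\eta,t,u,s,v_1,\dots,v_m):G_j+u^\top v_j=0\text{ for all }j\}
$$
is a smooth manifold of dimension at most $K-1+2p+m(p-1)$. This is less than $mp$ when $m\ge2p+K$, so its projection to $(v_1,\dots,v_m)$ is null.

By Fubini's theorem, for almost every $\xi$ the vector $G$ has no zero with $\eta$ in the closed simplex. The same holds for each $\xi^\sigma$, because $\xi\mapsto\xi^\sigma$ preserves Lebesgue measure. Adding a constant to the intercepts of a target does not change $G$.

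For such $\xi$, the norm of $G$ is bounded below on compact sets. Since
$$
\log R(\xi,\eta,t+su)-\log R(\xi,\eta,t)=s\,G(\eta,t,u,s)
$$
coordinatewise, and the $R_j$ are bounded below on compact sets, $c(x)$ is bounded. ∎

### A.8 Proof of Corollary 4.4

Define $D$ by (12) in each dimension $p'<m$, and put $\Delta=\|\hat\eta-\eta\|+\|\hat r-r\|$. Replacing $(\hat\eta,\hat r)$ by $(\eta,r)$ changes the norm in the definition of $\hat D$ by at most $c_2\Delta(X_i)$, uniformly in $\xi'$ and $t$. By Markov's inequality, conditionally on $(\hat\eta,\hat r)$, the average change is $O_P(\epsilon_n)$.

After this replacement, the summands are bounded and uniformly Lipschitz in a parameter that ranges over a compact subset of a Euclidean space. By Dudley's entropy bound, their average converges uniformly at rate $n^{-1/2}$. Thus $\sup_{\|\xi'\|\le M}|\hat D-D|=O_P(a_n)$.

For $p'<p$, Appendix A.5 and compactness give $\min D>0$. For $p'=p$ we have $D(\xi)=0$. Hence $\hat p=p$ with probability tending to one, and $D(\hat\xi)=O_P(a_n)$. The residual of $(\hat T,\hat\xi)$ satisfies
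$$
\mathbb E_P\,\rho\le D(\hat\xi)+2c_2\,\mathbb E_P\Delta=O_P(a_n).
$$

At an independent input $X$, we have $\rho(X)=O_P(a_n)$ and $C(X)=O_P(1)$, so (2) gives the pointwise rate. The left side of (2) is bounded by a constant $c_3$. For every $\lambda>0$, its integral is therefore at most
$$
2\lambda\,\mathbb E_P\rho+c_3\,P_X\{C>\lambda\}.
$$
Letting $n\to\infty$ and then $\lambda\to\infty$ proves consistency. If $C$ is constant, taking $\lambda=C$ gives the rate $O_P(a_n)$. ∎
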